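\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,amsmath,mathrsfs,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\C}{\mathbb{C}}
\newcommand{\I}{\mathbb{I}_p}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\sR}{\mathscr{R}}
\newcommand{\sJ}{\mathscr{J}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Convergence of the non-commutative hungry Toda lattice]{Convergence criterion and sharp rates for the discrete non-commutative hungry Toda lattice}
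\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine when the generalized block qd-algorithm of Wang, Li, Lu and Sun converges in exact arithmetic. For every run with invertible pivots, and with no assumption on the spectrum or the Jordan form, we give a necessary and sufficient condition. Convergence is either geometric or exactly of order $1/k$ in the number $k$ of sweeps. In a convergent run with $p\times p$ blocks, the computed eigenvalues have error $O(k^{-1/p})$, and $O(k^{-\min(1,2/p)})$ if distinct eigenvalues have distinct moduli. Both exponents are optimal for every $p$. For a prescribed nonsingular Jordan form, either almost all or almost no data give convergence, and we decide which from the eigenvalues and the sizes of the Jordan blocks.
\end{abstract}

\maketitle

\section{Introduction}

Eigenvalue algorithms have been studied as integrable systems since the work of Symes \cite{symes} and of Deift, Nanda and Tomei \cite{dnt} on the Toda flow. Rutishauser's qd-algorithm \cite{rut} is a discrete Toda lattice, and its non-commutative version goes back to Wynn \cite{wynn}. Draux and Sadik proved convergence theorems for block qd-algorithms in their study of positive definite block tridiagonal and block band matrices \cite{ds1,ds2}.

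In \cite{wlls}, Wang, Li, Lu and Sun derived a discrete non-commutative hungry Toda lattice from matrix-valued bi-orthogonal polynomials. They used it as an eigenvalue algorithm for a block Hessenberg matrix $J$. Their main results \cite[Theorems 4.2 and 4.3]{wlls} give convergence to block triangular form under three assumptions: $J=XDX^{-1}$ is diagonalizable, distinct eigenvalues have distinct moduli, and the leading block minors of $X$, $X^{-1}$ and an auxiliary matrix $X\tilde L$ are nonzero. The proofs use an argument that goes back to Wilkinson \cite{wil}. No converse and no rate are stated.

More can be drawn from the general theory of LR and QR iterations. Parlett and Poole \cite{pp} treated them as iterations of subspaces. From this viewpoint, a gap in modulus at each block boundary and suitable transversality give geometric convergence, even for defective matrices; see Watkins and Elsner \cite{we}. For unreduced scalar Hessenberg matrices, Parlett \cite{par} found a necessary and sufficient spectral condition for the basic QR algorithm. Ferreira and Parlett \cite{fp} treated the LR algorithm on tridiagonal matrices with one-point spectrum. These scalar results rely on a transversality that is automatic for unreduced Hessenberg matrices and can fail for blocks. We know of no earlier complete criterion for the block algorithm.

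This paper gives such a criterion, together with optimal rates, for every run with invertible pivots. Section \ref{s2} recalls the lattice. In Section \ref{s3}, Theorem \ref{main} shows that the conclusion of \cite{wlls} is equivalent to a finite algebraic condition on $J$. In particular, the decay of the variables $e_m$ forces all the iterates to converge. Theorem \ref{explicit} expresses the condition through minors under one transversality assumption, and contains both theorems of \cite{wlls}. Theorem \ref{generic} is a block counterpart of Parlett's theorem, for almost all data with a given nonsingular Jordan form. In Section \ref{s4}, we find the rates of a convergent run. Perturbation theory then bounds the eigenvalue error by $O(k^{-1/p})$. When distinct eigenvalues have distinct moduli, we show that the first correction is governed by integers, which improves the bound to $O(k^{-\min(1,2/p)})$. The examples of Section \ref{s5} show that both bounds are attained, and that a divergent run can return constant but wrong eigenvalues. Section \ref{s6} contains concluding remarks.

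\section{A brief review of the non-commutative hungry Toda lattice}\label{s2}

Fix integers $n\ge2$ and $p,\theta\ge1$, and put $N=np$. Matrices are complex and blocks have size $p\times p$. The \emph{block minors} of an $N\times N$ matrix are its leading principal minors of orders $p,2p,\dots,(n-1)p$. We write $a_k\asymp b_k$ if $a_k=O(b_k)$ and $b_k=O(a_k)$ as $k\to\infty$.

\subsection{The generalized block qd-algorithm}
The finite hungry Toda-II lattice of \cite{wlls} is
\begin{equation}\label{toda}
\begin{aligned}
q_m^{(\alpha+1)}+e_{m-1}^{(\alpha+\theta)}&=q_m^{(\alpha)}+e_m^{(\alpha)},&&1\le m\le n,\\
e_m^{(\alpha+\theta)}q_m^{(\alpha+1)}&=q_{m+1}^{(\alpha)}e_m^{(\alpha)},&&1\le m<n,
\end{aligned}
\end{equation}
where $\alpha\ge0$ and $e_0^{(\alpha)}=e_n^{(\alpha)}=0$. Let $\sR^{(\alpha)}$ be block upper bidiagonal, with diagonal $q_1^{(\alpha)},\dots,q_n^{(\alpha)}$ and identity blocks above it. Let $\sL^{(\alpha)}$ be unit block lower bidiagonal, with subdiagonal $e_1^{(\alpha)},\dots,e_{n-1}^{(\alpha)}$. Then \eqref{toda} reads
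\begin{equation}\label{lax}
\sR^{(\alpha)}\sL^{(\alpha)}=\sL^{(\alpha+\theta)}\sR^{(\alpha+1)}.
\end{equation}
The matrix $\sJ^{(\alpha)}=\sL^{(\alpha)}\cdots\sL^{(\alpha+\theta-1)}\sR^{(\alpha)}$ is block lower Hessenberg, with identity blocks on its superdiagonal. One \emph{sweep} of the algorithm consists of $\theta$ steps. We put $P^{(\alpha)}=\sL^{(0)}\cdots\sL^{(\alpha-1)}$ and
\[
J=\sJ^{(0)},\qquad J_k=\sJ^{(\theta k)},\qquad R_k=\sR^{(\theta k)},\qquad P_k=P^{(\theta k)}.
\]
The \emph{computed eigenvalues} after $k$ sweeps are those of $q_1^{(\theta k)},\dots,q_n^{(\theta k)}$.

\begin{definition}
A solution of \eqref{toda} is \emph{regular} if the pivots $q_m^{(\alpha)}$ are invertible for all $m<n$ and $\alpha\ge0$.
\end{definition}

The algorithm inverts these blocks for $\alpha\ge1$. Hence every run without breakdown is regular once its first sweep is discarded. The matrix $J$ may be singular.

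By \eqref{lax}, $\sJ^{(\alpha)}\sL^{(\alpha)}=\sL^{(\alpha)}\sJ^{(\alpha+1)}$. As in \cite{wlls}, it follows that
\begin{equation}\label{basic}
JP^{(\alpha)}=P^{(\alpha)}\sJ^{(\alpha)}=P^{(\alpha+\theta)}\sR^{(\alpha)},\qquad J^k=P_kR_{k-1}\cdots R_0.
\end{equation}
Let $E_m$ be the span of the first $mp$ coordinate vectors, and $F_m$ the span of the others. For a regular solution and $m<n$, \eqref{basic} gives
\begin{equation}\label{flag}
P^{(\theta k+j)}E_m=J^kP^{(j)}E_m,\qquad\text{in particular}\quad P_kE_m=J^kE_m.
\end{equation}
We shall use the standard chart
\begin{equation}\label{chart}
P\longmapsto(PE_1,\dots,PE_{n-1}).
\end{equation}
It is a diffeomorphism from the unit block lower triangular matrices onto the open set of flags $V_1\subset\dots\subset V_{n-1}$ with $V_m\oplus F_m=\C^N$.

\subsection{Solutions given by moments}
The following is a finite-dimensional form of the moment solutions of \cite[Section 3]{wlls}. Take $A\in\mathrm{GL}_N(\C)$, $C\in\C^{p\times N}$ and $B=(B_0,\dots,B_{\theta-1})$ with $B_j\in\C^{N\times p}$. Put $B_{\alpha+\theta}=AB_\alpha$, $\mu_\alpha=CB_\alpha$ and
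\[
\cO_m=\begin{pmatrix}C\\ \vdots\\ CA^{m-1}\end{pmatrix},\qquad
\cK_m^{(\alpha)}=(B_\alpha,\dots,B_{\alpha+m-1}),\qquad
\tau_m^{(\alpha)}=\det\big(\cO_m\cK_m^{(\alpha)}\big).
\]

\begin{proposition}\label{moments}
If $\tau_m^{(\alpha)}\ne0$ for $1\le m\le n$ and $\alpha\ge0$, then $(A,B,C)$ defines a regular solution with $q_1^{(\alpha)}=\mu_{\alpha+\theta}\mu_\alpha^{-1}$. For some invertible $\Phi$,
\begin{equation}\label{phi}
J=\Phi A\Phi^{-1},\qquad E_m=\Phi\ran\cK_m^{(0)},\qquad F_m=\Phi\ker\cO_m .
\end{equation}
Every solution in which $q_1^{(\alpha)},\dots,q_n^{(\alpha)}$ and $e_1^{(\alpha)},\dots,e_{n-1}^{(\alpha)}$ are always invertible arises in this way.
\end{proposition}

\begin{proof}
Factor $\cO_n\cK_n^{(\alpha)}=S^{(\alpha)}T^{(\alpha)}$, with $S^{(\alpha)}$ unit block lower triangular and $T^{(\alpha)}$ block upper triangular. The matrix $A_c=\cO_nA\cO_n^{-1}$ is a block companion matrix with identity superdiagonal, and $(\cK_n^{(\alpha)})^{-1}\cK_n^{(\alpha+1)}$ is block upper Hessenberg. Define
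\begin{align*}
\sL^{(\alpha)}&=(S^{(\alpha)})^{-1}S^{(\alpha+1)}=T^{(\alpha)}(\cK_n^{(\alpha)})^{-1}\cK_n^{(\alpha+1)}(T^{(\alpha+1)})^{-1},\\
\sR^{(\alpha)}&=T^{(\alpha+\theta)}(T^{(\alpha)})^{-1}=(S^{(\alpha+\theta)})^{-1}A_cS^{(\alpha)}.
\end{align*}
In each line the two expressions together give the required bidiagonal shape. Both sides of \eqref{lax} equal $(S^{(\alpha+\theta)})^{-1}A_cS^{(\alpha+1)}$. The first block of $T^{(\alpha)}$ is $\mu_\alpha$, and \eqref{phi} holds with $\Phi=(S^{(0)})^{-1}\cO_n$.

Conversely, take $A=J$, $C=(\I,0,\dots,0)$ and $B_j=P^{(j)}C^\top$. By \eqref{basic}, $B_\alpha$ is $P^{(\alpha)}C^\top$ times an invertible block. As the $e_m^{(\alpha)}$ are invertible, $(P^{(\alpha)})^{-1}\cK_n^{(\alpha)}$ is invertible and block upper triangular. Since $\cO_n$ is unit block lower triangular, $S^{(\alpha)}=\cO_nP^{(\alpha)}$, and we recover the given solution.
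\end{proof}

\section{Limit subspaces and convergence of the generalized block qd-algorithm}\label{s3}

\subsection{Limit subspaces}
We first describe the powers of an arbitrary matrix on a subspace. The ideas of this subsection are classical; see \cite{pp}, and \cite{fps} for the use of the multiplicative Jordan decomposition. We give proofs because we need exact rates.

Let $K\in\C^{N\times N}$. Define commuting matrices $U,H,M$ as follows. On the generalized eigenspace of $\lambda\ne0$, put $U=\lambda/|\lambda|$ and $H=|\lambda|$, and let $M$ be the nilpotent logarithm of $K/\lambda$. On the generalized kernel put $U=I$ and $H=M=0$. Then $K=UHe^M$ on $\ran H$, and
\[
K^k=U^kH^ke^{kM}\qquad(k\ge N).
\]
We call $K$ \emph{separated} if its distinct eigenvalues have distinct moduli. In that case $U$ preserves every $H$-invariant subspace.

\begin{definition}
Let $V$ be an $r$-dimensional subspace with $V\cap\ker H=0$. Decompose a nonzero vector along the eigenspaces of $H$, and call its nonzero component with the largest eigenvalue its \emph{leading part}. Let $\gr V$ be the span of the leading parts of the vectors of $V$. An echelon basis of $V$ shows that $\dim\gr V=r$.

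Let $v_0\in\bigwedge^r\C^N$ be a Pl\"ucker vector of $\gr V$, and let $M$ act on $\bigwedge^r\C^N$ as a derivation. Let $d=d(V)$ be the largest integer with $M^dv_0\ne0$. The \emph{limit subspace} $V^\infty$ is the subspace with Pl\"ucker vector
\[
v_\infty=M^dv_0/d!=\lim_{t\to\infty}t^{-d}e^{tM}v_0 .
\]
\end{definition}

Thus $V^\infty=\lim_{t\to\infty}e^{tM}\gr V$, and it is obtained from the spectral decomposition of $K$ by finitely many linear operations. Note that $d(V)=0$ exactly when $\gr V$ is $M$-invariant.

\begin{proposition}\label{sub}
The sequence $K^kV$ converges if and only if $V^\infty$ is $K$-invariant, or equivalently $U$-invariant. The limit is then $V^\infty$, and
\[
\dist(K^kV,V^\infty)\asymp\begin{cases}k^{-1},&d(V)\ge1,\\ k^b\gamma^k,&d(V)=0,\end{cases}
\]
for some integer $b\ge0$ and some $0\le\gamma<1$. If $K$ is separated, then $K^kV$ converges, and $\dist(K^kV,e^{kM}\gr V)$ decays geometrically.
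\end{proposition}

\begin{proof}
The wedge product of an echelon basis of $V$ has the form $v=v_0+v_1+\dots+v_l$. Here $v_0$ represents $\gr V$, and $v_j$ is an eigenvector of $\bigwedge^rH$ with eigenvalue $\rho\gamma_j$, where $\rho>0$ and $1=\gamma_0>\gamma_1>\dots>\gamma_l\ge0$. For $k\ge N$, the subspace $U^{-k}K^kV$ is represented by
\begin{equation}\label{expand}
H^ke^{kM}v=\rho^k\Big(e^{kM}v_0+\sum_{j\ge1}\gamma_j^ke^{kM}v_j\Big).
\end{equation}
Hence it is geometrically close to $e^{kM}\gr V$, and it tends to $V^\infty$.

The space $V^\infty$ lies in $\ran H$ and is invariant under $H$ and $e^M$, so $KV^\infty=UV^\infty$. The powers $U^{\pm k}$ are bounded, so $\dist(K^kV,U^kV^\infty)\to0$. Moreover, $U^{k_i}\to I$ for some $k_i\to\infty$. Thus both $V^\infty$ and $UV^\infty$ are limit points of $K^kV$, and the criterion follows. If $K$ is separated, $U$ preserves $V^\infty$ and $e^{kM}\gr V$, which gives the last assertion.

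If $UV^\infty=V^\infty$, the distance is comparable to the norm of \eqref{expand} modulo $v_\infty$, divided by $\rho^kk^d$. For $d\ge1$,
\[
k^{-d}e^{kM}v_0=v_\infty+\frac{M^{d-1}v_0}{(d-1)!\,k}+O(k^{-2}).
\]
The vector $M^{d-1}v_0$ is not a multiple of $v_\infty$, since $M$ annihilates only the latter. This gives the rate $k^{-1}$. For $d=0$ we have $v_\infty=v_0$. We take $\gamma=\gamma_1$ and $b=\deg_te^{tM}v_1$, or $\gamma=0$ if $l=0$.
\end{proof}

\subsection{A necessary and sufficient condition}
In the algorithm one observes increments of $P_k$, and small increments do not in general imply convergence. The next proposition closes this gap. An \emph{exponential polynomial} is a finite linear combination of sequences $k^j\lambda^k$ with $j\ge0$ an integer and $\lambda\ne0$.

\begin{proposition}\label{quot}
Let $f,g$ be exponential polynomials with $g(k)\ne0$ for large $k$, and put $z_k=f(k)/g(k)$. If $z_{k+1}-z_k\to0$, then $z_k$ has a finite limit.
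\end{proposition}

\begin{proof}
Call $\psi(k)=\sum_{j=1}^sc_j\zeta_j^k$, with distinct $\zeta_j$ of modulus one, a trigonometric sum. If $\psi\not\equiv0$, the invertibility of the Vandermonde matrix gives $\delta>0$ with
\begin{equation}\label{vdm}
\max_{0\le i<s}|\psi(k+i)|\ge\delta\qquad\text{for all }k.
\end{equation}
Write $g(k)=\rho^kk^d(\psi(k)+o(1))$, with $\rho>0$, an integer $d$ and such a $\psi$. Since $z_k=o(k)$, we have $f(k)=o(\rho^kk^{d+1})$. Applying \eqref{vdm} to the leading term of $f$ gives $f(k)=\rho^kk^d(\phi(k)+o(1))$, where $\phi$ is a trigonometric sum, possibly zero.

For each fixed $i\ge0$ we have $z_{k+i}-z_k\to0$. Multiplying by $g(k)g(k+i)$, we obtain
\[
\phi(k+i)\psi(k)-\phi(k)\psi(k+i)\to0 .
\]
The left side is a trigonometric sum in $k$, so it vanishes identically by \eqref{vdm}. Choosing $k_0$ with $\psi(k_0)\neq0$, we find a constant $c$ with $\phi(k)=c\psi(k)$ for all $k\ge k_0$. By \eqref{vdm}, there are $0\le i_k<s$ with $|\psi(k+i_k)|\ge\delta$, and then $z_{k+i_k}\to c$. Since $z_{k+i_k}-z_k\to0$, also $z_k\to c$.
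\end{proof}

For a regular solution, \eqref{flag} shows that $P^{(j)}E_m$ meets the generalized kernel of $J$ trivially when $m<n$. Its limit subspace with respect to $K=J$ is therefore defined.

\begin{theorem}\label{main}
For any regular solution of \eqref{toda}, the following are equivalent.
\begin{enumerate}[\rm(i)]
\item $J_k-R_k\to0$.
\item $e_m^{(\theta k)}+\dots+e_m^{(\theta k+\theta-1)}\to0$ for $1\le m<n$.
\item $q_m^{(\theta k)}$ converges for $1\le m\le n$.
\item $J_k$ converges.
\item For $1\le m<n$, the subspace $E_m^\infty$ is $J$-invariant and $E_m^\infty\cap F_m=0$.
\end{enumerate}
In this case $P_k$ tends to the unit block lower triangular matrix $P_\infty$ with $P_\infty E_m=E_m^\infty$. Both $J_k$ and $R_k$ tend to the block upper bidiagonal matrix $J_\infty=P_\infty^{-1}JP_\infty$.
\end{theorem}

\begin{proof}
By \eqref{flag}, \eqref{chart} and Proposition \ref{sub}, (v) is equivalent to the convergence of $P_k$, and the limit is as stated. By \eqref{basic},
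\begin{equation}\label{JR}
J_k=P_k^{-1}JP_k,\qquad R_k=P_{k+1}^{-1}JP_k,\qquad J_k-R_k=(P_k^{-1}P_{k+1}-I)R_k.
\end{equation}
So (v) implies (i), (iii), (iv) and the final assertion.

Let $\pi_i(k)$ be the $i$-th block row of $P_k$, and let $J(i,j)$ denote the blocks of $J$. The row $\pi_1(k)$ is constant. Since $J(i,i+1)=\I$, the $i$-th block row of \eqref{basic} is
\begin{equation}\label{rows}
\pi_{i+1}(k)+\sum_{j\le i}J(i,j)\pi_j(k)=\pi_i(k)J_k=\pi_i(k+1)R_k,\qquad i<n.
\end{equation}
By induction on $i$, each of (iii) and (iv) implies that $P_k$ converges. Hence (iii), (iv) and (v) are equivalent.

Let $Z_m(k)$ be the block $(m+1,m)$ of $P_k$. The sum in (ii) equals $Z_m(k+1)-Z_m(k)$, which is the block $(m+1,m)$ of $P_k^{-1}P_{k+1}$. By \eqref{JR} it is also the block $(m+1,m+1)$ of $J_k-R_k$. Thus (i) implies (ii).

Finally, assume (ii). By \eqref{basic} and Cramer's rule, each entry of $Z_m(k)$ is a polynomial in the entries of $J^k$ divided by the $m$-th block minor of $J^k$. This minor is nonzero by regularity. For $k\ge N$, numerator and denominator are exponential polynomials, so $Z_m(k)$ converges by Proposition \ref{quot}. With $Z_0=Z_n=0$, the block $(m,m)$ of $JP_k=P_{k+1}R_k$ gives
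\[
q_m^{(\theta k)}=J(m,m)+Z_m(k)-Z_{m-1}(k+1).
\]
This proves (iii).
\end{proof}

We say that \emph{the algorithm converges} if these conditions hold. This is the conclusion of \cite[Theorems 4.2 and 4.3]{wlls}. For $\theta>1$ it is weaker than the decay of the individual variables $e_m^{(\alpha)}$, which we can also characterize.

\begin{corollary}
For a regular solution, $e_m^{(\alpha)}\to0$ for all $m$ if and only if {\rm(v)} holds and $(P^{(j)}E_m)^\infty=E_m^\infty$ for $1\le j<\theta$ and $1\le m<n$. In that case $\sJ^{(\alpha)}\to J_\infty$.
\end{corollary}

\begin{proof}
If $\sL^{(\alpha)}\to I$, then $P_k$ converges by Theorem \ref{main}, and hence so does $P^{(\alpha)}$. Conversely, the convergence of $P^{(\alpha)}$ gives $\sL^{(\alpha)}\to I$ and $\sJ^{(\alpha)}\to J_\infty$. By \eqref{flag} and Proposition \ref{sub}, the stated condition is equivalent to the convergence of $P^{(\alpha)}$.
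\end{proof}

\begin{remark}
The extra condition is needed. Let $p=1$, $n=\theta=2$ and $e_1^{(\alpha)}=(-1)^{\alpha+1}$. Let $(q_1^{(\alpha)},q_2^{(\alpha)})$ be $(2,1)$ for even $\alpha$ and $(1,2)$ for odd $\alpha$. This solves \eqref{toda}, and $J_k$ is constant.
\end{remark}

\subsection{The condition in terms of minors}
In each generalized eigenspace of $J$, choose a basis made of chains $x_1,\dots,x_s$ with $Mx_1=0$ and $Mx_i=x_{i-1}$. For a nonzero eigenvalue $\lambda$, the lengths $s$ are the sizes of its Jordan blocks. Denote the dual basis of row vectors by $x_i^*$. To $x_i$ we attach the \emph{level} $(|\lambda|,\,s+1-2i)$ and the row vector
\[
y_i=\delta_i\,x_{s+1-i}^*,\qquad \delta_i=(-1)^{i-1}\frac{(i-1)!}{(s-i)!}.
\]
List all $N$ basis vectors by lexicographically decreasing level, breaking ties arbitrarily. Let $\lambda_a$ and $(|\lambda_a|,w_a)$ be the eigenvalue and the level in position $a$. In this order, let $X$ have columns $x_i$, let $Y$ have rows $y_i$, and put $D=\diag(\lambda_1,\dots,\lambda_N)$. If $J$ is diagonalizable, then $Y=X^{-1}$. A tilde over a matrix means that the entries whose row and column have different levels are replaced by zero.

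\begin{theorem}\label{explicit}
Suppose that the solution is regular and the block minors of $Y$ are nonzero. Let $L$ be the unit lower factor in the block LU decomposition of $Y$. Then $E_m^\infty=X\tilde LE_m$ for $m<n$, and these subspaces are all $J$-invariant exactly when $\tilde LD=D\tilde L$. Hence the algorithm converges if and only if
\begin{equation}\label{minors}
\tilde LD=D\tilde L\quad\text{and the block minors of }X\tilde L\text{ are nonzero}.
\end{equation}
The limit of $q_m^{(\theta k)}$ then has the eigenvalues $\lambda_{(m-1)p+1},\dots,\lambda_{mp}$. Moreover, $d(E_m)=\sum c(s-c)$. The sum runs over all chains, $s$ is the length of the chain, and $c$ is the number of its vectors in the first $mp$ positions.
\end{theorem}

\begin{proof}
With the convention $1/l!=0$ for $l<0$, we have on one chain
\[
e^{kM}=\sum_{i,j=1}^s k^{s+1-i-j}\,\xi_{ij}\,x_iy_j,\qquad \xi_{ij}=\frac1{(s+1-i-j)!\,\delta_j}.
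\]
The quotient $(s-i)!/(s+1-i-j)!$ is a monic polynomial of degree $j-1$ in $s-i$. By Vandermonde's formula, the leading minor of order $r$ of $\big(1/(s+1-i-j)!\big)$ is $\delta_1\cdots\delta_r$. So all leading principal minors of $(\xi_{ij})$ equal one. Factoring these matrices and assembling the chains, we get
\begin{equation}\label{scale}
H^ke^{kM}=X\,\Omega_k\,\Xi_-\Xi_+\,\Omega_k\,Y,\qquad \Omega_k=\diag(\omega_a),\quad\omega_a=|\lambda_a|^{k/2}k^{w_a/2}.
\end{equation}
Here $\Xi_-$ is unit lower triangular and $\Xi_+$ is unit upper triangular. Their off-diagonal entries only join vectors of the same chain, and such vectors have different levels.

Fix $m<n$. The generalized kernel of $J$ meets $E_{n-1}$ trivially, so its dimension is at most $p$. Hence $\omega_a\ne0$ for $a\le mp$. We claim that for any unit lower triangular $\Lambda$,
\begin{equation}\label{claim}
V_k\to\Lambda E_m\quad\Longrightarrow\quad\Omega_kV_k\to\tilde\Lambda E_m .
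\end{equation}
Indeed, partition $\Lambda$ after position $mp$. For large $k$, the space $V_k$ is the range of $\binom{I}{G_k}$ with $G_k\to G=\Lambda_{21}\Lambda_{11}^{-1}$. Applying $\Omega_k$ multiplies the entry of $G_k$ in position $(a,b)$, where $a>mp\ge b$, by $\omega_a/\omega_b$. This ratio is one for equal levels and tends to zero otherwise. The tilde is multiplicative on lower triangular matrices, so $\tilde G=\tilde\Lambda_{21}\tilde\Lambda_{11}^{-1}$. This proves \eqref{claim}.

As $YE_m=LE_m$, we obtain $\Omega_kYE_m\to\tilde LE_m$. The space $\tilde LE_m$ contains all coordinate vectors whose level exceeds that of position $mp$, and it has no components of lower level than that position. Since $\Xi_+-I$ strictly raises levels, $\Xi_+\tilde LE_m=\tilde LE_m$. Now apply \eqref{claim} with $\Lambda=\Xi_-\tilde L$, for which $\tilde\Lambda=\tilde L$. By \eqref{scale},
\[
E_m^\infty=\lim_{k\to\infty} H^ke^{kM}E_m=X\tilde LE_m.
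\]

In both uses of \eqref{claim}, the subspaces before and after applying $\Omega_k$ converge to complements of $F_m$. Their Pl\"ucker vectors are therefore comparable in norm to their first coordinates, which $\Omega_k$ multiplies by $\omega_1\cdots\omega_{mp}$. So the norm of \eqref{expand} is comparable to $(\omega_1\cdots\omega_{mp})^2$. This gives $d(E_m)=w_1+\dots+w_{mp}=\sum c(s-c)$.

Put $U_0=X^{-1}UX$, a diagonal matrix. All the $E_m^\infty$ are $U$-invariant exactly when $\tilde L^{-1}U_0\tilde L$ is block upper triangular. This matrix is block lower triangular with the same diagonal blocks as $U_0$, so the condition is $\tilde LU_0=U_0\tilde L$. As $\tilde L$ only joins eigenvalues of equal modulus, this means $\tilde LD=D\tilde L$. Theorem \ref{main} now gives \eqref{minors}. Finally, the semisimple part $XDX^{-1}$ of $J$ then acts on the columns of $X\tilde L$ by $D$. So $J$ has the eigenvalues $\lambda_1,\dots,\lambda_{mp}$ on $E_m^\infty$, which identifies the spectra of the diagonal blocks of $J_\infty$.
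\end{proof}

\begin{remark}
In the setting of \cite{wlls}, $J$ is diagonalizable and separated, and the block minors of $Y=X^{-1}$ are nonzero. Since $\dim\ker J\le p$, the matrix $J$ is then injective on $E_{n-1}$, so a run without breakdown is regular. Our $\tilde L$ is the matrix used there, and it commutes with $D$ automatically. Thus both theorems of \cite{wlls} follow. The hypothesis on $X$ in \cite[Theorem 4.3]{wlls} can be deleted, and the hypothesis on $X\tilde L$ is necessary.
\end{remark}

\subsection{Almost all data with a given Jordan form}
We first observe that the computed eigenvalues can be correct for a different reason than (v).

\begin{proposition}\label{dual}
Let the solution be regular and $J$ invertible. Suppose that $J^{-k}F_m$ converges to a complement of $E_m$ for each $m<n$. Then the computed eigenvalues converge to those of $J$, with multiplicities.
\end{proposition}

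\begin{proof}
Write $J^k=P_k\Delta_kQ_k$, with $\Delta_k$ block diagonal and $Q_k$ unit block upper triangular. Then $Q_k^{-1}F_m=J^{-k}F_m$, so $Q_k$ converges by the upper triangular version of \eqref{chart}. Hence
\[
Q_kJQ_{k+1}^{-1}=\Delta_k^{-1}P_k^{-1}P_{k+1}\Delta_{k+1}
\]
tends to a matrix similar to $J$. The right side is block lower triangular. Its diagonal blocks are similar to the $q_m^{(\theta k)}$, because $\Delta_{k+1}=\diag(q_m^{(\theta k)})\Delta_k$ by \eqref{basic}.
\end{proof}

Every eigenvalue of $J$ has geometric multiplicity at most $p$, because an eigenvector is determined by its first block. This explains the hypothesis of the next theorem. We use the solutions of Proposition \ref{moments}, Lebesgue measure on the data, and levels defined for $A$ as for $J$.

\begin{theorem}\label{generic}
Let $A\in\mathrm{GL}_N(\C)$ have all geometric multiplicities at most $p$.
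\begin{enumerate}[\rm(a)]
\item Fix any $C$ with $\det\cO_n\ne0$. For almost every $B$, all $\tau_m^{(\alpha)}$ are nonzero. If $A$ is separated, then for almost every $B$ the computed eigenvalues converge to those of $A$, whether or not $J_k$ converges.
\item Suppose that whenever positions $mp$ and $mp+1$ have the same level, all vectors of that level belong to one eigenvalue. Then the algorithm converges for almost every $(B,C)$. Otherwise it diverges for almost every $(B,C)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Choose $\sigma$ such that $A_\sigma=A-\sigma I$ is invertible and separated, with $\sigma=0$ if $A$ is separated. By Proposition \ref{sub}, $A_\sigma^{-k}\ker\cO_m$ tends to an $A$-invariant subspace $W_m$ of codimension $mp$, where $W_n=0$. By Proposition \ref{app1}, for almost every $B$ each $\ran\cK_m^{(0)}$ is a complement of $W_m$. For such $B$ and large $k$, we have $\det(\cO_mA_\sigma^k\cK_m^{(0)})\ne0$. This determinant is the value of $\tau_m^{(0)}$ at the data $(A_\sigma^kB_j)_j$. So $\tau_m^{(0)}$ is a nonzero polynomial in $B$. The same holds for each $\tau_m^{(\alpha)}$, since $B\mapsto(B_\alpha,\dots,B_{\alpha+\theta-1})$ is a linear bijection. This proves the first claim. The second follows from \eqref{phi} and Proposition \ref{dual}.

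(b) By Proposition \ref{app1}, $\det\cO_n\ne0$ for almost every $C$. By (a), the solution is therefore defined for almost every $(B,C)$. Fix chains for $A$ and transport them to $J$ by $\Phi$. The kernel of the first $mp$ rows of $Y$ is spanned by initial segments of chains. It is thus the image under $\Phi$ of a fixed $A$-invariant subspace of codimension $mp$. By \eqref{phi} and Proposition \ref{app1}, for almost every $B$ the block minors of $Y$ are nonzero, for each of the finitely many ways of breaking ties.

An off-diagonal entry of $\tilde L$ can only join two positions of equal level in different blocks. So the stated hypothesis gives $\tilde LD=D\tilde L$. By Theorem \ref{explicit}, the subspace $\Phi^{-1}E_m^\infty=(\ran\cK_m^{(0)})^\infty$, formed with respect to $A$, is $A$-invariant. It does not depend on $C$. By Proposition \ref{app1}, it meets $\ker\cO_m$ trivially for almost every $C$. Theorem \ref{main} and Fubini's theorem give convergence almost everywhere.

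If the hypothesis fails at $m$, there are positions $a\le mp<b$ of equal level with $\lambda_a\ne\lambda_b$. Exchanging them gives another admissible order. If the algorithm converged, Theorem \ref{explicit} would apply to both orders and give two different spectra for the first $m$ diagonal blocks of $J_\infty$, which is impossible.
\end{proof}

\begin{remark}
For $p=1$, the condition in (b) says that no two distinct eigenvalues of equal modulus have multiplicities of the same parity. The role of this parity was discovered by Parlett \cite{par} for the QR algorithm, and the ordering by levels follows his idea.
\end{remark}

\section{Rates of convergence}\label{s4}

Let $\varepsilon_k$ be the largest distance from a computed eigenvalue after $k$ sweeps to the spectrum of $J$.

\begin{theorem}\label{rate}
Suppose that the solution is regular and the algorithm converges. If $d(E_m)=0$ for all $m<n$, then $\|J_k-J_\infty\|\asymp k^b\gamma^k$ for some integer $b\ge0$ and some $0\le\gamma<1$. This always happens if $J$ is diagonalizable. Otherwise $\|J_k-J_\infty\|\asymp k^{-1}$. In both cases $\varepsilon_k=O(k^{-1/p})$.
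\end{theorem}

\begin{proof}
By \eqref{JR}, $J_k$ is a fixed polynomial function of $P_k$. By the first equality in \eqref{rows}, $P_k$ is a fixed polynomial function of $J_k$. Together with \eqref{flag} and \eqref{chart}, this gives
\[
\|J_k-J_\infty\|\asymp\|P_k-P_\infty\|\asymp\max_{m<n}\dist(J^kE_m,E_m^\infty),
\]
and Proposition \ref{sub} applies. In particular, $R_k=J_\infty+O(k^{-1})$ by \eqref{JR}. So the characteristic polynomial of $q_m^{(\theta k)}$, which has degree $p$, differs from its limit by $O(k^{-1})$. This gives the bound on $\varepsilon_k$.
\end{proof}

A perturbation of size $1/k$ normally splits a Jordan block of size $p$ by $k^{-1/p}$. For separated $J$, the perturbation produced by the lattice never does so when $p\ge2$.

\begin{theorem}\label{sharp}
Suppose that the solution is regular, the algorithm converges and $J$ is separated. Then $J_k-R_k=O(k^{-2})$. For each $m$, let $\nu_1,\dots,\nu_p$ be the eigenvalues of $\lim_kq_m^{(\theta k)}$. There are integers $a_1,\dots,a_p$ such that, coefficientwise in $z$,
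\begin{equation}\label{char}
\det\big(z\I-q_m^{(\theta k)}\big)=\prod_{i=1}^p\Big(z-\nu_i\Big(1+\frac{a_i}k\Big)\Big)+O(k^{-2}).
\end{equation}
Consequently, $\varepsilon_k=O(k^{-\min(1,2/p)})$.
\end{theorem}

\begin{proof}
We first replace the solution by one that is rational in time. The spaces $\gr E_m$ are nested, so there is an invertible $G$ with $GE_m=\gr E_m$ for $m<n$. They are $H$-invariant and lie in $\ran H$, where $Je^{-M}=UH$. Since $J$ is separated, $Je^{-M}$ preserves them. Hence $\Sigma=G^{-1}Je^{-M}G$ is block upper triangular.

As $t\to\infty$, we have $e^{tM}GE_m\to E_m^\infty$, a complement of $F_m$. So for large $t$ there is a block LU decomposition
\[
e^{tM}G=\hat P(t)\hat T(t),
\]
whose factors are rational in $t$, and $\hat P(t)\to P_\infty$. By Proposition \ref{sub}, $P_k-\hat P(k)$ decays geometrically. A rational function that is finite at infinity has increments $O(t^{-2})$. Hence $P_k^{-1}P_{k+1}=I+O(k^{-2})$, and $J_k-R_k=O(k^{-2})$ by \eqref{JR}.

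From $Je^{tM}G=e^{(t+1)M}G\Sigma$ we get
\[
\hat P(t+1)^{-1}J\hat P(t)=\hat T(t+1)\,\Sigma\,\hat T(t)^{-1}.
\]
Let $\hat q(t)$ be the $m$-th diagonal block of this matrix, and let $h(t)$ and $\Sigma_m$ be those of $\hat T(t)$ and $\Sigma$. Then
\[
\hat q(t)=h(t+1)\,\Sigma_m\,h(t)^{-1}.
\]
The function $\hat q$ is bounded at infinity, and $q_m^{(\theta k)}-\hat q(k)$ decays geometrically by \eqref{JR}.

Next, use Proposition \ref{app2} to write $h(t)=g(t)\diag(t^{a_i})u(t)$. Here $g$ is finite and invertible at infinity, and $u$ and $u^{-1}$ are polynomial. Then $\hat q(t)=g(t+1)\Gamma(t)g(t)^{-1}$, where
\[
\Gamma_{ij}(t)=(t+1)^{a_i}c_{ij}(t)\,t^{-a_j},\qquad c(t)=u(t+1)\,\Sigma_m\,u(t)^{-1}.
\]
The entries $c_{ij}$ are polynomials, and $\Gamma$ is bounded at infinity. This forces $c_{ij}=0$ when $a_i>a_j$, and $c_{ij}$ to be constant when $a_i=a_j$. Group the indices by the value of $a_i$. Then $\Gamma(t)$ is triangular with respect to these groups, and each diagonal part is a constant matrix times $(1+1/t)^{a_i}$. Therefore
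\[
\det(z\I-\Gamma(t))=\prod_{i=1}^p\big(z-\nu_i(1+1/t)^{a_i}\big)
\]
for some constants $\nu_i$. Letting $t\to\infty$ identifies them with the eigenvalues of $\lim\hat q(t)$.

Finally, $\hat q(t)$ is similar to $g(t)^{-1}g(t+1)\Gamma(t)=\Gamma(t)+O(t^{-2})$. This proves \eqref{char}. At an eigenvalue $z$ of $q_m^{(\theta k)}$, the product in \eqref{char} is $O(k^{-2})$. One of its factors is thus $O(k^{-2/p})$, and $|z-\nu_i|=O(k^{-1}+k^{-2/p})$ for some $i$.
\end{proof}

\section{Examples}\label{s5}

All computations in this section are exact.

\begin{example}[Both exponents are optimal]
Let $\theta=1$ and $p\ge2$. Let $\Upsilon$ be the upper $p\times p$ Jordan block with eigenvalue one, and let $G$ be the matrix unit in position $(p,1)$. Take
\[
A=a\otimes\Upsilon,\qquad B_0=b\otimes\I,\qquad C=\phi\otimes\I+c\,\psi\otimes G
\]
in one of the following two cases:
\begin{enumerate}[(1)]
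\item $n=2$, $a=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$, $b=(0,1)^\top$, $\phi=(1,0)$, $\psi=(0,1)$;
\item $n=3$, $a=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)\oplus(-1)$, $b=(0,1,1)^\top$, $\phi=(1,0,1)$, $\psi=(0,0,1)$.
\end{enumerate}
In case (1), $A$ is separated. In both cases,
\[
\ran\cK_m^{(\alpha)}=\operatorname{span}(a^\alpha b,\dots,a^{\alpha+m-1}b)\otimes\C^p .
\]
For $m=n$ the span is $\C^n$. For $m=1$ it tends to the first coordinate axis. For $m=2$ in case (2), it tends to the plane of the first and third axes. When $c=0$, the kernel of $\cO_m$ is the common kernel of $\phi,\dots,\phi a^{m-1}$ tensored with $\C^p$, and it is a complement of the corresponding limit. This persists for small $c>0$. Fix such a $c$. Then all $\tau_m^{(\alpha)}$ are nonzero for large $\alpha$, and starting there gives a regular convergent solution.

The moments are $\mu_\alpha=(f_\alpha\I+cg_\alpha G)\Upsilon^\alpha$. Here $(f_\alpha,g_\alpha)=(\alpha,1)$ in case (1), and $(f_\alpha,g_\alpha)=(\alpha+(-1)^\alpha,(-1)^\alpha)$ in case (2). Since $G^2=0$, the block $q_1^{(\alpha)}=\mu_{\alpha+1}\mu_\alpha^{-1}$ is similar to
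\[
\frac{f_{\alpha+1}}{f_\alpha}(\I-\eta_\alpha G)\Upsilon,\qquad \eta_\alpha=c\Big(\frac{g_\alpha}{f_\alpha}-\frac{g_{\alpha+1}}{f_{\alpha+1}}\Big).
\]
The characteristic polynomial of $(\I-\eta G)\Upsilon$ is $(z-1)^p+\eta z$. Its roots are $1+(-\eta)^{1/p}(1+o(1))$ as $\eta\to0$, with all choices of the $p$-th root. The factor $f_{\alpha+1}/f_\alpha$ is real and equals $1+O(1/\alpha)$.

In case (1), $\eta_\alpha\sim c\alpha^{-2}$, so $\varepsilon_k\asymp k^{-2/p}$. There is no cancellation for $p=2$, because $(-\eta_\alpha)^{1/2}$ is imaginary. In case (2), $|\eta_\alpha|\sim2c/\alpha$, so $\varepsilon_k\asymp k^{-1/p}$. For $p=1$, case (1) with $c=0$ gives $q_1^{(\alpha)}=1+1/\alpha$. Hence the exponents in Theorems \ref{rate} and \ref{sharp} are optimal for every $p$.
\end{example}

\begin{example}[Constant but wrong eigenvalues]\label{wrong}
Let $\theta=1$, $n=p=2$ and $u=3^{\alpha+1}$. Substitution shows that
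\[
q_1^{(\alpha)}=\frac12\begin{pmatrix}9&-u\\-3/u&3\end{pmatrix},\quad
q_2^{(\alpha)}=\frac12\begin{pmatrix}9&3u\\1/u&3\end{pmatrix},\quad
e_1^{(\alpha)}=\begin{pmatrix}0&-u\\1/u&0\end{pmatrix}
\]
is a regular solution of \eqref{toda}. The characteristic polynomial of $J$ is the determinant of
\[
z^2\I-z(q_1+q_2+e_1)+q_2q_1=\diag\big((z-6)(z-3),\,(z-2)(z-1)\big).
\]
So $J$ has the simple positive eigenvalues $6,3,2,1$. Yet at every step both $q_1^{(\alpha)}$ and $q_2^{(\alpha)}$ have the eigenvalues $3\pm\sqrt3$. Thus ``almost every'' in Theorem \ref{generic} cannot be replaced by ``every regular''. Also, the stabilization of the computed eigenvalues does not imply their correctness, whereas the decay of the $e_m$ does, by Theorem \ref{main}.
\end{example}

\section{Conclusions and discussions}\label{s6}

For regular solutions, we have characterized the convergence of the generalized block qd-algorithm, identified its limit and found its exact rate. For convergent runs, we have also found the optimal worst-case exponents of the eigenvalue error in terms of $p$. In the slow separated case, the residual $J_k-R_k$ is $O(k^{-2})$ while $\|J_k-J_\infty\|\asymp k^{-1}$. A stopping rule based on the residual should allow for this difference.

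Two questions are not settled here. When $J_k$ diverges, Proposition \ref{dual} gives only a sufficient condition for the computed eigenvalues to be correct, and Example \ref{wrong} shows that some condition is needed. We have also not studied the effect of rounding errors.

\appendix
\section{Two facts on matrix polynomials}

We use the following result \cite[Theorem 1.7]{glr}. If all eigenvalues of a complex matrix of order $mp$ have geometric multiplicity at most $p$, then the matrix is similar to the block companion matrix of a monic $p\times p$ matrix polynomial of degree $m$.

\begin{proposition}\label{app1}
Let $A$ be as in Theorem \ref{generic}, and let $W$ be an $A$-invariant subspace. If $\dim W=mp$, then $W\cap\ker\cO_m=0$ for almost every $C$. If $W$ has codimension $mp$, then $W\oplus\ran\cK_m^{(0)}=\C^N$ for almost every $B$.
\end{proposition}

\begin{proof}
Each property is the nonvanishing of a polynomial, so one example suffices. The bound on geometric multiplicities passes to restrictions and quotients. In the first case, put $A|_W$ in companion form and choose $C|_W=(\I,0,\dots,0)$. Then $\cO_m|_W$ is the identity.

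In the second case, let $A'$ be a $\theta$-th root of the invertible operator induced on $\C^N/W$. Its geometric multiplicities are also at most $p$. The first argument, applied to its transpose, gives $B'$ such that $(B',A'B',\dots,A'^{\,m-1}B')$ is invertible. Take for $B_j$ any lift of $A'^{\,j}B'$, $0\le j<\theta$.
\end{proof}

The second fact is the standard column reduction \cite[Section 6.3]{kai}. A nonsingular square polynomial matrix can be multiplied on the right by a polynomial matrix with polynomial inverse so that the leading coefficient vectors of its columns become linearly independent.

\begin{proposition}\label{app2}
Every nonsingular rational $p\times p$ matrix can be written as $h(t)=g(t)\diag(t^{a_1},\dots,t^{a_p})u(t)$. Here $a_i\in\mathbb Z$, the matrix $g$ is rational, finite and invertible at infinity, and $u,u^{-1}$ are polynomial.
\end{proposition}

\begin{proof}
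Let $\chi$ be a scalar common denominator of $h$. Choose $u$ such that $\chi hu^{-1}$ is column reduced, with column degrees $b_i$. Take $a_i=b_i-\deg\chi$ and $g=hu^{-1}\diag(t^{-a_i})$.
\end{proof}

\end{document}
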